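# Tight Partial Identification with a Proxy of Latent Confounders at an Exponential Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent confounder $U$ with $d$ states is often seen only through a proxy $W$ with $m$ levels, whose transition matrix $P(W\mid U)$ is known up to entrywise intervals. Zhang's algorithm PI-SFP converges to a relaxed bound on the causal effect in this setting. Its proved worst-case error after $n$ iterations is about $n^{-0.1/d}$, under a boundedness condition that, as we show, forces the transition matrix to be left-invertible. We give an algorithm that converges to the *tight* bound with error $2^{-n}$, without that condition. For fixed treatment and outcome alphabets, an iteration costs $(m+d)^{O(\min\{m,d\})}$ times a polynomial in the bit length. For fixed $d$, the cost is polynomial in all the other dimensions. Under the Exponential Time Hypothesis, the exponent $\min\{m,d\}$ is optimal up to a constant factor, even for telling a bound below $0.1$ from one above $0.9$.

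**Keywords:** Causality; Partial identification; Proxy variables; Tight bounds; Global optimization

## 1 Introduction

When a treatment $X$ and an outcome $Y$ share an unobserved cause $U$, their joint distribution does not determine the causal effect. A noisy measurement of $U$, called a proxy, can restore part of the missing information.

With a single proxy $W$, the effect is identified if $P(W\mid U)$ is known and left-invertible [3]; see [5] for recent extensions. With two proxies, rank conditions can replace knowledge of this matrix [4]. Where identification fails, bounds have been derived from proxies without completeness [6], from linear measurement-error constraints [7], and from the marginal law of $U$ [8].

Zhang [1] considered a single proxy whose transition matrix lies between two known matrices. The tight bound is then the value of a fractional program with bilinear constraints. That paper relaxes the constraints, and its main theorem shows that a branch-and-bound method, PI-SFP, converges to the relaxed value. Later versions [2] also report convergence to a valid bound and study when it is tight. Our references to numbered statements are to [1].

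We solve the unrelaxed problem. The main observation is that the $md$ unknown entries of the transition matrix can be generated from the latent distribution and one further vector in $\mathbb R^d$.

Section 2 reviews the earlier theorem and related methods. Sections 3 and 4 give the formulation and the algorithm. Section 5 states the convergence theorem and the matching lower bound. Section 6 revisits the example of [1], and Section 7 discusses scope. Proofs are in the appendices.

## 2 Preliminaries

The causal graph has edges $U\to W$, $U\to X$, $U\to Y$ and $X\to Y$. Fix $x,y$ and put
$$\theta_i=f(y,u_i,X=x),\qquad \psi_i=f(u_i,X=x),\qquad \omega_i=f(u_i,X\ne x).$$
Back-door adjustment gives
$$f(Y_x=y)=f(y,x)+\sum_{i=1}^d\frac{\theta_i\omega_i}{\psi_i}.\tag{1}$$

The matrix $P=P(W\mid U)$ satisfies $\underline P\le P\le\overline P$ entrywise. For $v\in\mathbb R^m$, let
$$K(v)=\{z\in\mathbb R^d_{\ge0}:\ \mathbf 1^Tz=\mathbf 1^Tv,\ \ \underline Pz\le v\le\overline Pz\}.$$
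The relaxed bound $F^{\rm rel}$ of [1] is the infimum of (1) over
$$\theta\in K(f(y,W,x)),\qquad 0<\psi\in K(f(W,x)),\qquad \omega\in K(f(W,X\ne x)).$$
Its analysis uses the boundedness condition [1, Assumption 2]:

**(B)** There is $\delta>0$ such that all entries of all vectors in $K(f(W,x))$ are at least $\delta$.

Under (B), Theorem 1 of [1] bounds the distance from the $n$-th iterate to $F^{\rm rel}$ by $C(3/4)^{\lfloor L_n/4d\rfloor}$. Here $C$ depends on $\delta$, and $L_n$ is the length of the longest chain of nested simplices visited. Three difficulties remain.

First, the relaxation lets $\theta,\psi,\omega$ use three different transition matrices, so its limit need not be tight. Second, $L_n$ is only known to grow like $\log_2 n$, so the guarantee for accuracy $\varepsilon$ is roughly $\varepsilon^{-9.6d}$ linear programs. Third, (B) excludes every transition matrix without a left inverse (Proposition 1). Appendix A.3 of [1] sketches a reformulation without (B), but proves no rate for it.

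General polynomial programming for causal bounds [9] can target the tight value, with no polynomial running-time guarantee. Real algebraic methods [10], applied directly, have a time bound exponential in $md$. We know of no earlier polynomial-time algorithm for the tight bound that covers every fixed $d$.

| Method | Limit | Needs (B) | Guarantee for accuracy $\varepsilon$ |
|---|---|---|---|
| PI-SFP [1] | relaxed | yes | about $\varepsilon^{-9.6d}$ linear programs |
| Direct use of [10] | tight | no | $(md)^{O(md)}\,\mathrm{polylog}(1/\varepsilon)$ |
| **This paper** | **tight** | **no** | $(m+d)^{O(\min\{m,d\})}\,\mathrm{polylog}(1/\varepsilon)$ |

*Table 1. Guarantees for fixed treatment and outcome alphabets, omitting factors polynomial in the input length.*

We borrow several ideas. Reducing the number of variables before calling an algebraic solver comes from work on nonnegative matrix factorization [11, 12]. There the columns of a factor can be normalized for free. Entrywise bounds prevent this, and the normalization then couples all $m$ rows. We handle the coupling by searching the space of its multipliers, as in separable quadratic programming [13]. The lower bound uses the hardness of choosing one number from each of several lists to reach a given sum [16]. It encodes choices by points in convex position, as in [17].

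Our contributions are the following.

- We prove exponential convergence to the tight bounds on $f(Y_x=y)$ and on average causal effects, without (B) or any rank condition.
- We show that the running time is polynomial for fixed $d$. For fixed treatment and outcome alphabets, it is also polynomial for fixed $m$.
- We prove matching conditional lower bounds for $m\gg d$, for $m\ll d$ and for $m\asymp d$.

## 3 A block framework for partial identification

### 3.1 Definitions and assumptions

All variables are finite. Let $k=\dim(X)\dim(Y)$, and let $M$ be the observed $m\times k$ table $f(w,x',y')$. The input $(M,\underline P,\overline P)$ is rational, has entries in $[0,1]$, and has bit length $\ell$.

**Definition 1.** A matrix $P$ is *admissible* if $\underline P\le P\le\overline P$ and its columns sum to one. A *model* is a pair $(P,Q)$ such that

- $P$ is admissible, $Q=(f(u_i,x',y'))\in\mathbb R_{\ge0}^{d\times k}$ and $PQ=M$;
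- $\psi_i>0$ whenever the $i$-th row $q_i$ of $Q$ is nonzero.

A state with $q_i=0$ is *empty*. We write $F(Q)$ for (1) with empty states omitted.

The second condition is the usual overlap requirement, without which (1) is undefined. Models describe exactly the distributions with overlap that factorize along the graph and agree with the input.

**Assumption 1 (partial observability).** The input has at least one model.

This is the only assumption of our convergence theorem. Condition (B) is much more restrictive.

**Proposition 1.** Under (B), the matrix $P$ of every model has linearly independent columns. In particular, $m\ge d$.

### 3.2 Objective function

The tight lower bound is
$$F^*=\inf\{F(Q):(P,Q)\text{ is a model}\}.$$
Let $\mathrm{Test}(\kappa)$ be the question whether some model has $F(Q)\le\kappa$. For $Q\ge0$, overlap and the inequality $F(Q)\le\kappa$ hold together exactly when some $r\in\mathbb R^d$ satisfies
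$$\theta_i=r_i\psi_i\ \text{ and }\ (\psi_i>0\ \text{ or }\ \psi_i=\omega_i=0)\ \text{ for all } i,\qquad \sum_i r_i(\psi_i+\omega_i)\le\kappa.\tag{2}$$

**Definition 2.** A *block system* asks for $t\in\mathcal T\subseteq\mathbb R^N$ and $z_1,\dots,z_B\in\mathbb R^d$ with
$$z_b\in\Pi_b(t):=\{z:\ \underline z_b\le z\le\overline z_b,\ A_b(t)z=a_b(t)\},\qquad \sum_{b=1}^B E_bz_b=e(t).\tag{3}$$
Each block has $h$ local equations, there are at most $N$ linking equations, and $d,h\le N$. The entries of $A_b,a_b,e$ are affine in $t$. The matrices $E_b$ and the finite bounds $\underline z_b,\overline z_b$ are constant. The set $\mathcal T$ is given by an explicit Boolean formula in the signs of $O(N)$ polynomials of degree at most two. All coefficients are rational.

**Proposition 2.**

(i) $\mathrm{Test}(\kappa)$ is equivalent to a block system with $B=m$, $h=k$ and $N=d(k+1)$.

(ii) It is also equivalent to one with $B=m+k$, $h\le2d$ and $N=O(d^2)$.

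(iii) Every value of $F$ attained by a model is attained by one with at most $mk+1$ nonempty states.

### 3.3 Tight bound of ACE

For rational weights $\pi$ and rational outcome values, the average causal effect is $\mathrm{ACE}=\sum_{x'}\pi(x')E(Y_{x'})$. Here we require overlap at every $x'$ with $\pi(x')\neq0$. The tight bounds are the infimum and supremum over the resulting models, so one pair $(P,Q)$ must serve all treatment levels.

## 4 Algorithm

We call the method Partial Identification via a Common Multiplier (PI-CM). It uses one published subroutine.

**Fact 1** ([10, Theorem 13.22]). Given $s$ integer polynomials of degree at most $D\ge2$ in $p$ variables, one can list all sign vectors in $\{-,0,+\}^s$ that they take on $\mathbb R^p$. The list has length $(sD)^{O(p)}$. The time is $(sD)^{O(p)}$ times a polynomial in the bit length of the coefficients.

### 4.1 Framework of PI-CM

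**Algorithm 1.**

1. Start with the interval $[f(y,x),\ f(y,x)+f(X\ne x)]$.
2. Let $\kappa$ be its midpoint, and encode $\mathrm{Test}(\kappa)$.
   - For fixed $k$, use Proposition 2(i). If $d>mk+1$, do so separately for every set of $mk+1$ states.
   - For unrestricted $k$, use Proposition 2(ii).
3. For each system, run **Shortlist()**. Run **Selection()** on each of its outputs, and **Verification()** on each resulting selection.
4. Keep the lower half of the interval if some verification succeeds. Otherwise keep the upper half.
5. After $n$ rounds of Steps 2–4, return the left endpoint $F_n$.

### 4.2 Internal functions of PI-CM

All three functions work in the variables $(t,\lambda)$, where $\lambda$ has one coordinate per linking equation. There are at most $2N$ such variables, whatever the number of blocks.

A *pattern* $\sigma$ labels each of the $d$ coordinates *low*, *high* or *free*. Fix a block $b$, a pattern $\sigma$ and a set $J\subseteq\{1,\dots,h\}$. Let $w_i$ be $\underline z_{bi}$, $\overline z_{bi}$ or $(E_b^T\lambda)_i$ according as $i$ is low, high or free. Let $C$ consist of the rows $J$ of $A_b(t)$, with the non-free columns replaced by zero. The corresponding *candidate* is
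$$\zeta_{b,\sigma,J}(t,\lambda)=w+C^T(CC^T)^{-1}\big(a_b(t)-A_b(t)w\big)_J.\tag{4}$$
It is defined where $\det(CC^T)>0$, and it equals $w$ if $J=\emptyset$. It is a rational function of degree $O(h)$ with denominator $\det(CC^T)$.

**1) Shortlist().** Each output assigns a list of patterns to every block. For encoding (ii) there is one output, which gives every block all $3^d$ patterns.

For encoding (i), $h$ is constant. Attach to block $b$ the following $2d+h+1$ linear forms in $(\mu,\mu_0)\in\mathbb R^{h+1}$: the coordinate functions, and
$$\phi_i^-=(A_b^T\mu)_i+\mu_0(E_b^T\lambda-\underline z_b)_i,\qquad \phi_i^+=(A_b^T\mu)_i+\mu_0(E_b^T\lambda-\overline z_b)_i.\tag{5}$$
The determinant of any $h+1$ forms of one block is a polynomial in $(t,\lambda)$. Use Fact 1 to list the joint sign vectors of these determinants over all blocks. Each sign vector produces one output, as follows.

An *elementary assignment* for a block is a map $\phi\mapsto\epsilon\,\mathrm{sign}\det(\phi_1,\dots,\phi_h,\phi)$, for fixed forms $\phi_1,\dots,\phi_h$ and fixed $\epsilon=\pm1$. For each sequence of $h+1$ elementary assignments, give every form its first nonzero sign, or zero if it has none. Label $i$ low if $\phi_i^-\le0$, otherwise high if $\phi_i^+\ge0$, and otherwise free. These patterns form the list of the block.

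**2) Selection().** For each block, take all candidates whose pattern is on its list. Clear denominators to obtain polynomials whose signs determine

- whether a candidate is defined;
- whether it lies in $\Pi_b(t)$;
- which of two candidates of the same block is closer to $E_b^T\lambda$.

List the joint sign vectors of these polynomials over all blocks. For each sign vector, pick in every block a closest candidate among those that are defined and lie in $\Pi_b(t)$. Discard the sign vector if some block has none. The resulting tuple $(\zeta_1,\dots,\zeta_B)$ is a *selection*.

**3) Verification().** Use Fact 1 to decide whether there is $(t,\lambda)$ with $t\in\mathcal T$ at which all selected candidates are defined and $z_b=\zeta_b(t,\lambda)$ satisfies (3).

## 5 Theoretical analysis

**Theorem 1.** Under Assumption 1 alone, PI-CM satisfies
$$0\le F^*-F_n\le 2^{-n}f(X\ne x)\qquad\text{for all } n\ge0.$$
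Its $n$-th iteration takes $T\cdot\mathrm{poly}(\ell,n)$ bit operations, where

(a) $T=(m+d)^{O(\min\{m,d\})}$ for fixed $k$, with an implied constant depending only on $k$;

(b) $T=\big(2^d(m+k)\big)^{O(d^2)}$ for unrestricted $k$.

The tight upper bound is approximated from above at the same rate and cost.

The proof is in Appendix A.3. In outline, fix $Q$ and take the admissible solution of $PQ=M$ with least Frobenius norm. Each of its rows is the projection of the *same* vector $\lambda$ onto a polytope, and is therefore one of the candidates (4). There are exponentially many ways to choose a candidate in each of the $m$ rows. However, the correct choice is determined by signs of polynomials in $(Q,\lambda)$, and few sign vectors occur.

**Corollary 1.** Theorem 1 holds for the tight bounds on ACE, with $f(X\ne x)$ replaced by $(y_{\max}-y_{\min})\sum_{x'}|\pi(x')|$. In (b), the number of nonzero weights is taken to be fixed.

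The cost in (a) is necessary even at constant accuracy. The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $\nu$ variables has no deterministic $O(2^{c\nu})$-time algorithm.

**Theorem 2.** Consider inputs with binary $X,Y$ that satisfy Assumption 1 and have either $F^*<0.1$ or $F^*>0.9$. Under ETH, there is $\gamma>0$ such that no deterministic algorithm distinguishes the two cases

(a) in time $O(\ell^{\gamma d_0})$ on inputs with $d\le d_0$, for any sufficiently large fixed $d_0$;

(b) in time $O(\ell^{\gamma m_0})$ on inputs with $m\le m_0$, for any sufficiently large fixed $m_0$;

(c) in time $d^{\gamma d}\,\mathrm{poly}(\ell)$ on inputs with $d\le m\le4d$.

Parts (a) and (c) hold even under (B).

The proof, in Appendix A.4, shows that interval constraints on a transition matrix can express quadratic equations.

## 6 A numerical example

The relaxation already loses information in the binary example of [1, Section 6]. The vectors $f(y,W,x)$ and $f(Y\ne y,W,x)$ are $(0.08,0.12)$ and $(0.18,0.12)$. Both columns with $X\ne x$ are $(0.15,0.10)$. The restriction is $P(w_i\mid u_i)\ge1-\epsilon$.

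Put $\alpha=P(w_1\mid u_1)\in[1-\epsilon,1]$ and $\beta=P(w_1\mid u_2)\in[0,\epsilon]$. For $\epsilon\le0.4$, every such pair gives a model with $Q=P^{-1}M$. Substitution in (1) yields
$$F=0.4-\frac{0.00192}{(\alpha-0.52)(0.52-\beta)}.$$
The minimum is at $(\alpha,\beta)=(1-\epsilon,\epsilon)$, and the maximum is about $0.392$.

| $\epsilon$ | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|
| PI-SFP, as reported in [1] | 0.370 | 0.350 | 0.298 | 0.200 |
| Value of a feasible point of the relaxation | 0.378 | 0.350 | 0.298 | 0.200 |
| Tight bound $F^*$ | 0.388 | 0.379 | 0.352 | 0.200 |

*Table 2. The last two rows are closed-form values, rounded to three decimals.*

The middle row uses $\theta_2=0.12/(1-\epsilon)$, $\omega_1=0.3/(1-\epsilon)$ and $\psi=(1/4,1/4)$. It bounds $F^{\rm rel}$ from above. Hence further iterations of PI-SFP cannot close the gap in the first three cases.

## 7 Further discussions and extensions

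### 7.1 Discussion on assumptions

One may wish to forbid empty states. Under (B) this changes nothing. In general, replace the alternative in (2) by $\psi_i>0$ and omit the reduction to $mk+1$ states. Theorem 1(b) is unchanged, and (a) holds with $T=(m+d)^{O(d)}$.

We take $Y$ finite so that the observed law is a finite input, whereas [1] also allows densities. For the relaxed target of [1], exponential convergence holds in either case. Its threshold question involves only the $4d$ variables $(\theta,\psi,\omega,r)$, so Fact 1 applies directly, with $T=(m+d)^{O(d)}$. Bisection starts between $f(y,x)$ and the value of any feasible point. Theorem 1(a) shows that the tight bound is available within the same form of running time.

### 7.2 Discussion on algorithms

An iteration of PI-CM is much more expensive than a linear program, so the fair comparison is the total cost in Table 1. We have not implemented the algorithm and make no claim about its practical speed. At coarse accuracy, PI-SFP may reach its relaxed value sooner.

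Theorem 2 matches Theorem 1(a), but it does not show that the exponent $d^2$ in (b) is necessary. The same exponent appears in Moitra's algorithm for nonnegative rank [12].

## 8 Conclusions

With an interval-valued transition matrix, the tight causal bound can be computed at an exponential rate, without invertibility or a uniform positivity condition. For fixed treatment and outcome alphabets, the cost is $(m+d)^{O(\min\{m,d\})}$, and under ETH the order of this exponent cannot be improved.

## Appendices

Appendices A.1 and A.2 prove the propositions, A.3 and A.4 prove the theorems, and A.5 treats ACE.

### A.1 The proof of Proposition 1

Let $(P,Q)$ be a model, and suppose $Pv=0$ with $v\ne0$. Since $\mathbf 1^Tv=\mathbf 1^TPv=0$, the vector $v$ has a negative entry. Let $\alpha\ge0$ be the largest number with $\psi+\alpha v\ge0$. This vector has a zero entry. It also satisfies $P(\psi+\alpha v)=f(W,x)$, so it lies in $K(f(W,x))$. This contradicts (B). ∎

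### A.2 The proof of Proposition 2

**(i)** Take $t=(Q,r)$, and define $\mathcal T$ by $Q\ge0$ and (2). The blocks are the rows of $P$, written as column vectors, with their given bounds. The local equations of block $w$ say that $z_w^TQ$ is row $w$ of $M$. The linking equations are $\sum_wz_w=\mathbf 1$.

**(ii)** Assumption 1 gives $\operatorname{rank}M\le d$. Compute a factorization $M=M_0\Lambda$, where $M_0$ consists of $\operatorname{rank}M$ independent columns of $M$. We claim that $PQ=M$ if and only if there are matrices $H,G$ with
$$PH=P,\qquad PG=M_0,\qquad HQ=G\Lambda.\tag{A.1}$$
If (A.1) holds, then $PQ=PHQ=PG\Lambda=M$. Conversely, take $H=P^+P$ and $G=P^+M_0$, where $P^+$ is the pseudoinverse. Then $PH=P$. Also $PG=M_0$, because the columns of $M_0$ lie in the range of $P$. Finally, $HQ=P^+M=G\Lambda$.

Now take $t=(H,G,\theta,\psi,\omega,r)$, which has at most $2d^2+4d$ coordinates, and define $\mathcal T$ by (2). The blocks are the $m$ rows of $P$ and the $k$ columns of $Q$, the latter restricted to $[0,1]^d$.

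Each scalar equation in (A.1) involves one block and has coefficients affine in $t$. Each block has at most $2d$ such equations, and we pad with $0=0$ as needed. There are $4d$ linking equations. They say that the rows of $P$ sum to $\mathbf 1^T$, and that $\theta,\psi,\omega$ are the appropriate sums of columns of $Q$.

**(iii)** Let $(P,Q)$ be a model, and let $p_i$ be the columns of $P$. For each nonempty state, put $g_i=\theta_i(\psi_i+\omega_i)/\psi_i$. The $mk+1$ equations
$$\sum_i\rho_i\,p_iq_i=M,\qquad \sum_i\rho_ig_i=F(Q)$$
have the nonnegative solution $\rho=\mathbf 1$. They therefore have a nonnegative solution with at most $mk+1$ nonzero entries. Replacing $q_i$ by $\rho_iq_i$ preserves overlap and multiplies $g_i$ by $\rho_i$. The result is a model with the same value. ∎

### A.3 The proof of Theorem 1

**The sketch of proof.** Lemma 1 represents a solution by candidates with a common $\lambda$. Lemma 2 shows that their patterns are shortlisted. Lemma 3 shows that Step 3 decides a block system, and bounds its cost.

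The *pattern of* $v\in\mathbb R^d$ in block $b$ labels $i$ low if $v_i\le\underline z_{bi}$, otherwise high if $v_i\ge\overline z_{bi}$, and otherwise free.

**Lemma 1.** Suppose (3) is solvable at $t$. Then there are a solution $(z_b)$ and vectors $\lambda,\mu_1,\dots,\mu_B$ such that, for every $b$:

1. $z_b$ is the unique point of $\Pi_b(t)$ nearest to $E_b^T\lambda$;
2. $z_b=\zeta_{b,\sigma,J}(t,\lambda)$ for some $J$, where $\sigma$ is the pattern of $v_b=E_b^T\lambda+A_b^T\mu_b$.

*Proof.* Choose the solution that minimizes $\frac12\sum_b\|z_b\|^2$. With $t$ fixed, all constraints are linear, so Lagrange multipliers exist without further qualification. Let $\lambda$ and $\mu_b$ be those of the linking and local equations. Then $z_b$ minimizes
$$\tfrac12\|z\|^2-\langle E_b^T\lambda+A_b^T\mu_b,\ z\rangle\qquad\text{over }\underline z_b\le z\le\overline z_b.\tag{A.2}$$
On $\Pi_b(t)$, the term $\langle A_b^T\mu_b,z\rangle=\langle\mu_b,a_b\rangle$ is constant. Since $z_b\in\Pi_b(t)$, claim 1 follows.

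By (A.2), $z_b$ is obtained by clipping each coordinate of $v_b$ to its interval. Let $\tilde A$ be $A_b$ with the non-free columns replaced by zero, and let $w$ be as in (4). Then $z_b-w=\tilde A^T\mu_b$.

Let $J$ index a basis of the rows of $\tilde A$, and let $C$ consist of those rows. Then $CC^T$ is invertible and $z_b-w=C^T\eta$ for some $\eta$. Since $z_b-w$ vanishes outside the free coordinates,
$$CC^T\eta=C(z_b-w)=\big(A_b(z_b-w)\big)_J=(a_b-A_bw)_J.$$
Solving for $\eta$ gives (4). If $\tilde A=0$, then $J=\emptyset$ and $z_b=w$. ∎

The next lemma is an instance of conformal decomposition in oriented matroids [14]. We include its proof.

**Lemma 2.** For every $(t,\lambda)$, some output of Shortlist() contains, for all $b$ and all $\mu\in\mathbb R^h$, the pattern of $E_b^T\lambda+A_b^T\mu$ in the list of block $b$.

*Proof.* Only encoding (i) needs an argument. Take the output produced by the signs of the determinants at $(t,\lambda)$, and fix $b$ and $\mu$. The required pattern is read from the signs of the forms (5) at $\xi=(\mu,1)$.

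Let $\mathcal C$ be the set of points at which every form of the block either vanishes or has the same sign as at $\xi$. This is a polyhedral cone containing $\xi$. It lies in an orthant, because the coordinate functions are among the forms, so it is pointed.

By Carathéodory's theorem, $\xi$ is a sum of at most $h+1$ nonzero vectors on extreme rays of $\mathcal C$. No form takes opposite signs on two of them. Hence the sign of a form at $\xi$ is its first nonzero sign on these vectors, or zero if it has none.

Each extreme ray spans the common kernel of $h$ independent forms $\phi_1,\dots,\phi_h$. For a nonzero vector $\xi'$ on that ray, the linear maps $\phi\mapsto\phi(\xi')$ and $\phi\mapsto\det(\phi_1,\dots,\phi_h,\phi)$ are nonzero and have the same kernel. They are therefore proportional, so the signs at $\xi'$ form an elementary assignment. Repeating one assignment if necessary gives a sequence of length $h+1$ that produces the required pattern. ∎

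**Lemma 3.** A block system is solvable if and only if some verification succeeds. If all lists have at most $S$ patterns, the three functions together take time $(BN2^hS)^{O(N)}$ times a polynomial in the bit length of the system.

*Proof.* A successful verification shows directly that (3) has a solution with $t\in\mathcal T$.

Conversely, suppose the system is solvable at $t\in\mathcal T$. Take $(z_b)$ and $\lambda$ from Lemma 1, and the output of Shortlist() from Lemma 2. In each block, some listed candidate equals $z_b$ at $(t,\lambda)$. Consider the selection made from the sign vector at this point. Its $b$-th candidate lies in $\Pi_b(t)$ and is at least as close to $E_b^T\lambda$ as $z_b$ is. By uniqueness, it equals $z_b$. So $(t,\lambda)$ passes the verification of this selection.

For the cost, every call to Fact 1 has at most $2N$ variables.

- Shortlist() makes a call only when $h$ is constant. It uses at most $B(2d+h+1)^{h+1}$ polynomials of degree at most $h+1$. It therefore has $(BN)^{O(N)}$ outputs, each written down in polynomial time.
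- Selection() has at most $2^hS$ candidates per block. It uses $O(BN4^hS^2)$ polynomials of degree $O(h)$, and gives $(BN2^hS)^{O(N)}$ selections.
- Verification() uses $O(BN)$ polynomials. Their degree is $O(Bh)$ after the linking equations are multiplied by the product of the $B$ denominators.

Each of these polynomials can be expanded with $(BN)^{O(N)}$ arithmetic operations, and its coefficients have polynomial bit length. Multiplying the counts by the time bounds of Fact 1 proves the lemma. ∎

**Completion of the proof.** By Proposition 2 and Lemma 3, Steps 2 and 3 answer $\mathrm{Test}(\kappa)$ correctly. When only $mk+1$ states are kept, we also use that a model on those states extends by empty states. This holds because, by Assumption 1, the bounds on each omitted column admit a probability vector.

Every model has $0\le\theta_i\le\psi_i$, so the initial interval contains $F^*$. A positive answer gives $F^*\le\kappa$, and a negative answer gives $F^*\ge\kappa$. The interval thus always contains $F^*$, whether or not the infimum is attained. After $n$ rounds its length is $2^{-n}f(X\ne x)$. The thresholds have bit length $O(\ell+n)$.

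For (a), we have $h=k$, $N=d(k+1)$ and
$$S\le\big(2(2d+k+1)^k\big)^{k+1}.$$
For fixed $k$, Lemma 3 gives $T=(m+d)^{O(d)}$, which suffices when $d\le mk+1$. Otherwise there are at most $d^{mk+1}$ systems, each costing $(2m)^{O(m)}$, so $T=(m+d)^{O(m)}$.

For (b), insert $B=m+k$, $h\le2d$, $S=3^d$ and $N=O(d^2)$ in Lemma 3.

For the upper bound, reverse the last inequality in (2), exchange the two halves in Step 4, and return the right endpoint. ∎

### A.4 The proof of Theorem 2

We first turn conditions on $Q$ into proxy levels. We then use these conditions to express quadratic systems, and finally encode Subset Sum. Auxiliary notation in this subsection is local.

Fix a rational matrix $Q^0\ge0$ of total mass one, and write the rows of $Q$ as $q_i=q_i^0+\Delta_i$. A *check* is a condition
$$\sum_i t_i\Delta_i\ \in\ \sum_i[0,\rho_i]\,q_i,\tag{A.3}$$
with rational $t$ and rational $\rho\ge0$. The right side is a Minkowski sum of segments. Taking $\rho=0$ gives a linear equation.

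**Lemma 4.** Given $c\ge1$ checks, one can construct in polynomial time an input with $m=2c$ and the following properties.

1. A matrix $Q\ge0$ satisfies $PQ=M$ for some admissible $P$ if and only if $\sum_i\Delta_i=0$ and all checks hold.
2. Every $\psi\in K(f(W,x))$ satisfies the same conditions, with the scalars $\psi_i,\psi_i^0$ in place of $q_i,q_i^0$.

*Proof.* Rescale each check so that $|t_i|+\rho_i\le1$. Give it two proxy levels, whose rows range over the boxes
$$\Big\{\tfrac1{2c}\big(\mathbf 1+(t-\tau)\big):0\le\tau\le\rho\Big\},\qquad \Big\{\tfrac1{2c}\big(\mathbf 1-(t-\tau)\big):0\le\tau\le\rho\Big\}.$$
Let $P^0$ use $\tau=0$ throughout, and set $M=P^0Q^0$.

If $P$ is admissible and $PQ=M$, then $\mathbf 1^TQ=\mathbf 1^TM=\mathbf 1^TQ^0$. Given this identity, the equation of either row reads $(t-\tau)^TQ=t^TQ^0$, which is (A.3). Conversely, if the conditions hold, use the same witness $\tau$ in both rows of each check. The columns of the resulting $P$ sum to one, and $PQ=M$.

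For claim 2, the definition of $K$ gives $\mathbf 1^T\psi=\mathbf 1^T\psi^0$. The first row of each check then gives $(t-\rho)^T\psi\le t^T\psi^0\le t^T\psi$. This says $t^T(\psi-\psi^0)\in[0,\rho^T\psi]$. ∎

Let $\mathcal D$ be a finite set of nonzero vectors in $\mathbb Q_{\ge0}^2$ that contains $(1,0)$, $(0,1)$ and $(1,1)$. A *quadratic system* has variables $z_1,\dots,z_p\in[0,1]$ and $c$ constraints with rational data, each of one of three types:

- **(I)** $z_l=z_j^2$;
- **(II)** $(\alpha^Tz,\beta^Tz)\in\sum_{a\in\mathcal D}[0,\rho_a]\,a$;
- **(III)** $(z_{j_0},z_{j_1},z_{j_2})\in\mathrm{cone}\{(1,v,v^2):v\in V\}$, for a finite set $V$.

The point $z=0$ is always a solution. Type (II) includes $\alpha^Tz=0$, by taking $\beta=0$ and $\rho=0$. It includes $\alpha^Tz\ge0$, by changing $\rho_{(1,0)}$ to $\|\alpha\|_1$.

**Lemma 5.** Suppose the system has $c_3$ constraints of type (III). One can construct in polynomial time an input with binary $X,Y$ that satisfies Assumption 1 and has
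$$d=2p+|\mathcal D|+2+\sum_{\rm (III)}|V|,\qquad m=2\big(3p+|\mathcal D|+1+c+2c_3\big).$$
It has $f(y,x)\le1/20$, and the values of $F$ over its models are exactly
$$f(y,x)+\tfrac{19}{21}(1-z_1),\qquad z\text{ a solution of the system}.\tag{A.4}$$
If $c_3=0$, then (B) holds.

*Proof.* Give the cell $(X\ne x,Y=y)$ mass zero, so that its column vanishes in every model. Write rows in the order $(x,y)$, $(x,Y\ne y)$, $(X\ne x,Y\ne y)$. Checks are homogeneous in $(Q,Q^0)$, so we may describe $Q^0$ before normalizing it.

| State | Row of $Q^0$ |
|---|---|
| an anchor for each $a\in\mathcal D$ | $(a,0)$ |
| two states $j,j'$ for each variable | $(1,1,0)$ |
| a state for each $v\in V$, in each constraint (III) | $(0,1,0)$ |
| a target state $\star$ | $(1,\frac1{20},\Omega)$ |
| a reservoir | $(p+c+2)(1,1,0)$ |

Here $\Omega$ is 19 times the total mass of the first two columns. Thus $f(X=x)=1/20$ after normalization.

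*Variables.* Impose $\Delta_a=0$ for each anchor. For each variable, impose
$$\Delta_j\in[0,1]q_{(1,0)},\qquad \Delta_{j'}\in[0,1]q_{(0,1)},\qquad \Delta_j+\Delta_{j'}\in[0,1]q_{(1,1)}.$$
These hold exactly when $\Delta_j=(z_j,0,0)$ and $\Delta_{j'}=(0,z_j,0)$ for some $z_j\in[0,1]$.

*Type (I).* Impose $\Delta_l+\Delta_j+\Delta_{j'}\in[0,1]q_j$. This reads $(z_l+z_j,\,z_j)=\tau(1+z_j,\,1)$ for some $\tau\in[0,1]$. It is equivalent to $z_l=z_j^2$, also when $l=j$.

*Type (II).* Impose $\sum_j(\alpha_j\Delta_j+\beta_j\Delta_{j'})\in\sum_a[0,\rho_a]q_a$. This is the constraint itself.

*Type (III).* Impose $\sum_{v\in V}v^e\Delta_v=\Delta_{j_e}$ for $e=0,1,2$, with $v^0=1$. The first coordinates of the $\Delta_v$ are nonnegative, so these equations imply (III). Their third coordinates are nonnegative and sum to zero, so they vanish. Conversely, nonnegative cone coefficients $\chi_v$ give the solution $\Delta_v=(\chi_v,0,0)$.

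*Target.* Impose $\Delta_\star+\Delta_1-\Delta_{1'}=0$. Then $q_\star=(1-z_1,\ \frac1{20}+z_1,\ \Omega)$.

Apply Lemma 4 to these checks. Every model then yields a solution $z$. Conversely, a solution determines the $\Delta_i$ displayed above, and the reservoir absorbs their sum. Its first two entries fall by at most $p+c$ and $p+1$, so they stay positive. The result is a model with all $\psi_i>0$. Taking $z=0$ verifies Assumption 1.

In every model, the target carries all the mass of $X\ne x$. Its ratio $\theta_\star/\psi_\star$ is $\frac{20}{21}(1-z_1)$, so (1) gives (A.4).

Finally, let $c_3=0$ and $\psi\in K(f(W,x))$, and apply claim 2 of Lemma 4 in unnormalized units. Anchor entries are fixed. Entries of the variable states increase by amounts in $[0,1]$. The target entry changes by at most $1$ from $21/20$. The reservoir entry falls by at most $2p+1$ from $2p+2c+4$. All entries are therefore bounded away from zero, which is (B). ∎

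**Encoding Subset Sum.** The sparsification lemma [15] and the standard reduction from 3-SAT give the following consequence of ETH. For some $\gamma_0>0$, Subset Sum on $\nu$ positive integers of $O(\nu)$ bits has no $O(2^{\gamma_0\nu})$-time algorithm.

Split the integers into $g$ groups of size $\lceil\nu/g\rceil$, padding with zeros, and put $R=2^{\lceil\nu/g\rceil}$. Rescale the integers and the target $v^*$ so that every subset sum is at most $1/R$. For each group, sort its subset sums as
$$0=v_0\le v_1\le\dots\le v_{R-1}.$$

Introduce the variable $s=z_1$ and one variable $\xi$ per group. Impose $s=s^2$ and $\sum_{\rm groups}\xi=v^*s$. Each of the following three gadgets, applied to a group, makes the possible values of $\xi$ at $s=1$ exactly $\{v_0,\dots,v_{R-1}\}$.

*Gadget (a): few states.* Add a variable $\xi'$. Impose $\xi'=\xi^2$, $\ v_{R-1}s-\xi\ge0$, and
$$\xi'-(v_{j-1}+v_j)\xi+v_{j-1}v_js\ge0\qquad(1\le j<R).$$
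At $s=1$, the last inequalities read $(\xi-v_{j-1})(\xi-v_j)\ge0$. They exclude exactly the gaps between consecutive values. Lemma 5 gives $d=O(g)$.

*Gadget (b): few proxy levels.* Add a variable $\xi'$. Impose $\xi'=\xi^2$ and $(s,\xi,\xi')\in\mathrm{cone}\{(1,v_j,v_j^2)\}$. At $s=1$, this asks for a distribution on the list with mean $\xi$ and variance zero. Lemma 5 gives $m=O(g)$.

*Gadget (c): comparable dimensions.* Put the vectors $a_j=(1,(2j-1)/R)$, $1\le j<R$, into $\mathcal D$. They are shared by all groups. Let $\rho_j=v_j-v_{j-1}\in[0,1/R]$. Add variables $\xi',\eta,\eta'$, and impose
$$(\xi,\xi')\in\sum_j[0,\rho_j]a_j,\qquad (\eta-\xi,\eta'-\xi')\in\sum_j\big[0,\tfrac1R-\rho_j\big]a_j,\qquad \eta'=\eta^2.$$
Let $\sigma_j\in[0,1/R]$ be the sum of the two coefficients of $a_j$. Then $\eta=\sum_j\sigma_j$, and
$$\eta^2=\sum_j\sigma_j\Big(\sigma_j+2\sum_{i<j}\sigma_i\Big)\le\sum_j\sigma_j\frac{2j-1}{R}=\eta'.$$
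Equality holds exactly when $\sigma_j>0$ implies $\sigma_1=\dots=\sigma_j=1/R$. Thus, for some $0\le j^*<R$, both coefficients of $a_j$ are maximal for $j\le j^*$ and zero for $j>j^*$. It follows that $\xi=v_{j^*}$.

Conversely, every $j^*$ gives a solution with $\eta=j^*/R$ and $0\le\xi'\le\eta'\le1$. Here $p=4g+1$, $c=3g+2$ and $|\mathcal D|\le R+2$. Lemma 5 gives $d=O(g+R)$ and $d\le m\le4d$.

**Completion of the proof.** With any of the three gadgets, $s\in\{0,1\}$, and $s=1$ is possible exactly when the Subset Sum instance is solvable. By (A.4), $F^*\le1/20$ in that case, and $F^*\ge19/21>0.9$ otherwise. Gadgets (a) and (c) use no constraint of type (III), so their inputs satisfy (B).

For part (a), let $C_1$ be an absolute constant with $d\le C_1g$, and take $g=\lfloor d_0/C_1\rfloor$. Then $d\le d_0\le2C_1g$ for large $d_0$. With $g$ fixed, the input length and the construction time are $O(R^{C_2})$ for an absolute constant $C_2$. An $O(\ell^{\gamma d_0})$-time algorithm would solve Subset Sum in time
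$$O\big(2^{C_2\nu/g}+2^{2C_1C_2\gamma\nu}\big).$$
This is $O(2^{\gamma_0\nu})$ when $\gamma\le\gamma_0/(2C_1C_2)$ and $d_0$ is large, a contradiction. Part (b) follows in the same way from gadget (b), with $m,m_0$ in place of $d,d_0$.

For part (c), take $g=\lceil2\nu/\log_2\nu\rceil$. Then $R\le2\sqrt\nu$ and $d=O(\nu/\log\nu)$, and the construction takes time polynomial in $\nu$. Hence $d^{\gamma d}\,\mathrm{poly}(\ell)=2^{O(\gamma\nu)}\,\mathrm{poly}(\nu)$, which is again a contradiction for small $\gamma$. ∎

### A.5 Extension to the ACE case

For each $x'$ with $\pi(x')\ne0$, put
$$\theta_{i\mid x'}=\sum_{y'}y'\,Q_{i,(x',y')},\qquad \psi_{i\mid x'}=\sum_{y'}Q_{i,(x',y')}.$$
Let $f(u_i)$ be the sum of row $i$ of $Q$. Replace (2) by
$$\theta_{i\mid x'}=r_{i\mid x'}\psi_{i\mid x'},\qquad \big(\psi_{i\mid x'}>0\ \text{ or }\ f(u_i)=0\big),\qquad \sum_{i,x'}\pi(x')\,r_{i\mid x'}f(u_i)\le\kappa.$$

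The quantities $\theta_{i\mid x'}$, $\psi_{i\mid x'}$ and $f(u_i)$ are linear in $Q$. When the number of nonzero weights is fixed, as it is for fixed $k$, each encoding in Proposition 2 therefore gains at most $O(d)$ parameters and linking equations. The contribution of a state is still positively homogeneous in its row, so Proposition 2(iii) also holds.

Each $E(Y_{x'})$ lies in $[y_{\min},y_{\max}]$. This gives an initial interval of length $(y_{\max}-y_{\min})\sum_{x'}|\pi(x')|$. The argument of Appendix A.3 now proves Corollary 1. ∎
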